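# Inverse Rendering of Glossy Surfaces Under One Unknown Illumination: Generic Uniqueness of the Lighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—An object of known smooth shape is observed from all directions under a single unknown distant illumination. Its reflectance is unknown and may change from point to point, subject only to isotropy, reciprocity, and continuity in the angular variables. We show that the reflectance can be eliminated exactly, leaving linear equations for the lighting. We prove that these equations determine the lighting, up to a real gain and a uniform offset, in three settings. First, for every field of materials satisfying an explicit gloss condition, which includes GGX with arbitrary textures and roughness below one, almost every band-limited lighting is determined among lightings of the same bandwidth. Second, an arbitrary lighting measure is determined for a Baire-generic smooth field of materials if and only if it has no axis of rotational symmetry. The converse part concerns data on the convex hull and imposes no energy bound on competing materials. Third, for each fixed GGX lobe of roughness below one, with arbitrary diffuse and positive specular textures, a Baire-generic smooth positive lighting is determined among all lighting measures. In the band-limited setting, recovery takes one singular value decomposition.**

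***Index Terms*—Inverse rendering, material–lighting ambiguity, spatially varying BRDF, Helmholtz reciprocity, spherical harmonics, subspace methods, identifiability.**

## I. Introduction

Relighting a real object requires separating its material from the light under which it was photographed. Shape can be measured independently, so the basic question is whether the separation is possible once the shape is known.

Nguyen and Do [1] answered this question for convex Lambertian objects in the spherical harmonic model. They eliminated the unknown albedos' coupling with the lighting, reduced the problem to a null space computation, and characterized uniqueness. Their theorem uses as many independent illuminations as there are harmonics. They also pointed out that acquisition methods for glossy objects depend on controlled lighting, and that the Lambertian assumption is what makes their own analysis possible.

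We treat glossy objects under one uncontrolled illumination, with many viewpoints in place of many lightings. A count of unknowns is discouraging. At each surface point we observe a function of two variables, whereas an isotropic BRDF (*bidirectional reflectance distribution function*) is a function of three. It would seem that almost any lighting could be accommodated by adjusting the material at each point.

This count is misleading. Isotropy makes reflection act separately on each azimuthal frequency about the normal, and reciprocity makes each of these actions self-adjoint. The inner product of the incident and reflected light is therefore real at every frequency. Since the reflected light is measured, this is a linear equation for the lighting in which the material does not appear (Theorem 1).

Our main contribution is to show that these equations generically leave only the solutions $aL+b$, where $L$ is the true lighting and $a,b$ are real constants.

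| Result | True materials | True lighting | Competing lightings |
|---|---|---|---|
| Theorem 2 | every glossy field | degree $\le d$, outside a set of codimension $\ge2$ | degree $\le d$ |
| Theorem 3 | Baire-generic smooth field | every measure with no axis of rotational symmetry | all measures |
| Theorem 4 | every regular lobe, with arbitrary textures | Baire-generic smooth positive function | all measures |

"Glossy" and "regular" are explicit conditions, defined in Section III and satisfied by the GGX model with roughness below one. In every row, the competing materials are arbitrary isotropic reciprocal ones, with no parametric form and no spatial regularity. The object need not be convex, because we use only points that receive no shadows or interreflections.

Section II discusses earlier work. Sections III and IV set up the model and identify its unavoidable ambiguities. Section V proves the uniqueness theorems and recovers the BRDFs in a radially symmetric class. Section VI gives an algorithm and an error bound, and Section VII concludes. Auxiliary proofs are in the appendices.

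## II. Related Work

The closest result is due to Ramamoorthi and Hanrahan [2]. For a convex object with a *single* isotropic BRDF, they used reciprocity to factor the reflected light field up to scale, provided certain harmonic coefficients do not vanish. The idea that reciprocity removes the material–lighting ambiguity is theirs. Their argument uses the convolution structure of a homogeneous object, which is lost when each point has its own BRDF. Mahajan *et al.* [3] derived further identities within the convolution framework.

Nguyen and Do [1] allowed an arbitrary albedo at each point and kept the BRDF Lambertian. Their factorization was later studied as blind gain calibration. Li, Lee, and Bresler [4] found its generic sample complexity, which can be as low as two illuminations, and Ling and Strohmer [5] analyzed linear algorithms for it. In these models each point carries one unknown scalar, while in ours it carries an unknown operator.

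Reflectance symmetries have been used to eliminate the BRDF when the lighting is controlled and the shape is sought. Zickler *et al.* [6] used reciprocity, and Alldrin and Kriegman [7] used isotropy. Our equations apply these symmetries with the roles of shape and lighting exchanged. They are also analogous to the cross-relations of blind channel identification [8].

Practical methods address the ambiguity through statistical priors [9], parametric materials [10], moving occluders [11], or rotation of the object [12], [13]. We know of no earlier uniqueness theorem for one unknown illumination and a nonparametric, spatially varying BRDF.

## III. Preliminaries

### A. Lightings and Spherical Harmonics

Let $S$ be the unit sphere and $\sigma$ its area measure. A *lighting* is a nonzero finite nonnegative Borel measure on $S$, so point sources are allowed. Functions are identified with densities, so that $\sigma$ corresponds to the constant $1$. A lighting is *axial* if it is invariant under all rotations about some axis.

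Let $\mathcal H_l$ be the real spherical harmonics of degree $l$, and let $L_l$ be the component of $L$ in $\mathcal H_l$. Put $\mathcal P_d=\mathcal H_0\oplus\dots\oplus\mathcal H_d$ and $M=\dim\mathcal P_d=(d+1)^2$.

*Lemma 1:* Let $W$ be a continuous complex function on $S$ with nonzero component of degree $m$. If a measure $\mu$ annihilates every rotation of $W$, then $\mu_m=0$.

*Proof:* Projection onto degree $m$ is a weighted average of rotations. Hence $\mu$ annihilates all rotations of $W_m$, and these span the complexification of $\mathcal H_m$ by irreducibility. □

### B. Materials

Given a normal $n$, choose a positive orthonormal frame $(e_1,e_2,n)$ and put $\zeta=e_1+ie_2$. For directions $\omega,\omega'$ with azimuths $\varphi,\varphi'$ about $n$, write
$$t=n\cdot\omega,\qquad s=n\cdot\omega',\qquad \psi=\varphi-\varphi'.$$
Rotation by $\vartheta$ about $n$ is denoted by $R_\vartheta$. We represent a BRDF $f$ by its cosine-weighted kernel $\kappa=tsf$.

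*Definition 1:* A *material* is a continuous function $\kappa(t,s,\psi)\ge0$ on $[0,1]^2\times\mathbb R/2\pi\mathbb Z$ that is symmetric in $(t,s)$, even in $\psi$, zero at $t=0$, and independent of $\psi$ at $t=1$. It is extended by zero when $t<0$ or $s<0$.

For each $n$, a material is a continuous function of $(\omega,\omega')$. Every bounded continuous isotropic reciprocal BRDF gives a material; ideal mirrors are excluded. Materials form a closed cone $\mathcal M$ in a Banach space with the supremum norm. Their azimuthal coefficients are
$$\kappa_m(t,s)=\frac1{2\pi}\int_0^{2\pi}\kappa(t,s,\psi)\cos m\psi\,d\psi,$$
and $f_m$ is defined likewise.

*Definition 2:* A material is *glossy* if $(-1)^m\kappa_m(t,s)>0$ for all $m\ge1$ and $0<t,s<1$. A BRDF $f$ is a *regular lobe* if:

1. $tsf$ is a glossy material, and $(-1)^mf_m(0,s)>0$ for $m\ge1$ and $0<s<1$;
2. as a function of $(\omega,\omega')$ on $\{t\ge0,\ s\ge0,\ t+s>0\}$, $f$ is bounded and $C^1$, with gradient $O(1/(t+s))$.

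The sign condition reflects a preference for the specular azimuth $\psi=\pi$. Glossiness is preserved by positive combinations and by adding a diffuse term.

The standard microfacet lobe combines the GGX distribution and separable Smith masking [14] with Schlick's Fresnel factor [15]. Let $T$ be the squared tangent of the angle between $n$ and $\omega+\omega'$, and let $y=(1+\omega\cdot\omega')/2$. The lobe is
$$f^\alpha=\frac{\alpha^2}{\pi}\Big(1+\frac{1-\alpha^2}{\alpha^2+T}\Big)^2\Big(F_0+(1-F_0)(1-\sqrt y)^5\Big)V(t)V(s),\tag{1}$$
where $V(t)=1/\big(t+\sqrt{\alpha^2+(1-\alpha^2)t^2}\big)$.

*Proposition 1:* For $0<\alpha<1$ and $0<F_0\le1$, the lobe (1) is regular. So is the spherical Gaussian $\exp(c\,\omega\cdot R_\pi\omega')$ for $c>0$.

*Proof:* See Appendix A. □

## IV. Problem Statement

### A. From Objects to Data

Let the object be bounded by a compact smooth surface $\Sigma$. Let $U$ be the set of $n\in S$ for which $p\mapsto p\cdot n$ has a unique maximizer $p(n)$ on $\Sigma$, and this maximum is nondegenerate.

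The set $U$ has full measure. Uniqueness holds wherever the Lipschitz support function is differentiable, and nondegeneracy holds almost everywhere by Sard's theorem for the Gauss map. By compactness and the inverse function theorem, $U$ is open and $n\mapsto p(n)$ is a diffeomorphism onto an open subset of $\Sigma$. For a convex object of positive curvature, this subset is all of $\Sigma$.

No part of the object lies above the tangent plane at $p(n)$. If $\kappa^n$ is the material there, then the outgoing radiance, multiplied by $t$, is exactly
$$Y_n(\omega)=\int_S\kappa^n(t,s,\psi)\,dL(\omega').\tag{2}$$
Our data are the functions $Y_n$ for $n\in U$.

### B. The Factorization and Its Ambiguities

*Definition 3:* A lighting $\nu$ *explains the data* if, for almost every $n\in U$, there is a material $\kappa'$, depending on $n$, with $Y_n=\int\kappa'\,d\nu$. The lighting $L$ is *determined* if every such $\nu$ lies in $\operatorname{span}\{\sigma,L\}$.

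We impose no energy bound on $\kappa'$. This strengthens the uniqueness theorems, but the counterexample in part (b) below makes use of it.

*Proposition 2:*

(a) Suppose that the true BRDFs lie between two positive constants and that $\int s_+\,dL$ is bounded below by a positive constant. Then $L+\varepsilon\sigma$ explains the data for small $\varepsilon>0$.

(b) If $L$ is axial about $\xi$, then $c_1\delta_\xi+c_2\delta_{-\xi}$ explains the data for all $c_1,c_2>0$, whatever the true materials.

*Proof:* See Appendix B. □

Thus the offset must be allowed, and axial lightings must be excluded.

## V. Noiseless Case: Linear Equations and Uniqueness

### A. Eliminating the Material

For $m\ge1$, compute from the data
$$Y_n^m(\omega)=\frac1{2\pi}\int_0^{2\pi}Y_n(R_\vartheta\omega)\sin m\vartheta\,d\vartheta .$$

*Theorem 1:* If $\nu$ explains the data, then for almost every $n\in U$,
$$\int_S Y_n^m\,d\nu=0\qquad(m\ge1).\tag{3}$$
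In terms of the true scene, the left side equals $Q_{n,m}(L,\nu)$, where
$$Q_{n,m}(\mu,\nu)=\iint\kappa^n_m(t,s)\sin m\psi\;d\mu(\omega)\,d\nu(\omega').\tag{4}$$

*Proof:* Every material is even in $\psi$, so
$$\frac1{2\pi}\int_0^{2\pi}\kappa(t,s,\psi+\vartheta)\sin m\vartheta\,d\vartheta=-\kappa_m(t,s)\sin m\psi.\tag{5}$$
The right side changes sign when $\omega$ and $\omega'$ are exchanged. If $Y_n=\int\kappa'\,d\nu$, then $\int Y_n^m\,d\nu$ is the integral of an antisymmetric kernel against $\nu\otimes\nu$, and it vanishes. Applying (5) to (2) and exchanging the variables gives (4). □

Both $L$ and $\sigma$ solve (3). For a Lambertian object all the equations are trivial, so their information comes from gloss.

By (5), $Q_{n,m}(\mu,\nu)$ is jointly continuous in the material, the normal, and the two measures, with the weak-\* topology on bounded sets of measures. In particular, for a continuous field of materials, (3) extends to every $n\in U$.

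### B. Band-Limited Lighting

*Theorem 2:* Let $d\ge1$, and suppose that $\kappa^n$ is glossy for all $n$ in a set $E\subset U$ of positive measure. No regularity in $n$ is assumed. There is a closed semialgebraic set $Z\subset\mathcal P_d$ of codimension at least two with the following property. For $L\in\mathcal P_d\setminus Z$, the solutions $\nu\in\mathcal P_d$ of
$$Q_{n,m}(L,\nu)=0\qquad(1\le m\le d,\ \text{almost every }n\in E)\tag{6}$$
form exactly $\operatorname{span}\{\sigma,L\}$. A suitable selection of $M-2$ equations suffices.

The proof descends through the harmonic degrees. We extend each harmonic to a homogeneous harmonic polynomial on $\mathbb C^3$ and use the following lemma, proved in Appendix C.

*Lemma 2:* Let $e\ge1$ and $0\ne v\in\mathcal H_e$, and let $E\subset S$ have positive measure.

(a) If $u\in\mathcal H_e$ and $\operatorname{Im}\big(u(\zeta)\overline{v(\zeta)}\big)=0$ for all $n\in E$, then $u\in\mathbb Rv$.

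(b) The space of $u\in\mathcal H_{e+1}$ with $\operatorname{Im}\big(\partial_nu(\zeta)\overline{v(\zeta)}\big)=0$ for all $n\in E$ has dimension at most one.

*Proof of Theorem 2:* The tuples $(Q_{n,1},\dots,Q_{n,d})$ of bilinear forms on $\mathcal P_d$ lie in a finite-dimensional space. Replace $E$ by a full-measure subset on which their span has least dimension. Removing a further null set does not change this span, so (6) may be read as holding for every $n\in E$.

Expand $u\in\mathcal H_l$ in azimuthal orders about $n$, and evaluate it at $\zeta+\tau n$. The term of order $-m\le0$ contributes a multiple of $\tau^{l-m}$, and the terms of positive order vanish. Reading off the coefficients of $1$ and $\tau$ gives
$$\frac1{2\pi}\int_0^{2\pi}u\,e^{ie\varphi}\,d\varphi=2^{-e}(1-t^2)^{e/2}\times\begin{cases}u(\zeta),&u\in\mathcal H_e,\\ t\,\partial_nu(\zeta),&u\in\mathcal H_{e+1}.\end{cases}$$
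The integral is zero for harmonics of degree below $e$. Therefore, for $v\in\mathcal H_e$,
$$Q_{n,e}(u,v)=\begin{cases}\beta_n\operatorname{Im}\big(u(\zeta)\overline{v(\zeta)}\big),&u\in\mathcal H_e,\\ \beta'_n\operatorname{Im}\big(\partial_nu(\zeta)\overline{v(\zeta)}\big),&u\in\mathcal H_{e+1}.\end{cases}\tag{7}$$
Here $\beta_n$ and $\beta_n'$ are integrals of $\kappa^n_e$ over $(0,1)^2$ against positive weights. Glossiness makes them nonzero.

Suppose that $L_d\ne0$ and that $\nu$ solves (6). The equations with $m=d$ and Lemma 2(a) give $\nu_d=aL_d$. If $\nu-aL$ is not constant, let $v\in\mathcal H_e$ be its nonzero component of highest degree, where $1\le e<d$. Since $Q_{n,e}(L,L)=0$ and lower degrees do not contribute,
$$Q_{n,e}(L,v)=0\qquad(n\in E).\tag{8}$$

For fixed $v\ne0$, (8) is a linear condition on $L$. By (7) and Lemma 2(b), its restriction to $\mathcal H_{e+1}$ already has rank at least $2e+2$. The projective space of $\mathcal H_e$ has dimension $2e$. Hence the real algebraic set of pairs $(L,[v])$ satisfying (8) has dimension at most
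$$M-(2e+2)+2e=M-2.$$
Let $Z$ be the closure of the union of its projections to $\mathcal P_d$, for $1\le e<d$, together with $\{L_d=0\}$. This set has the required properties. Outside $Z$ the system has rank $M-2$, which proves the last assertion. □

### C. Arbitrary Lighting

We now remove the band limit from both the true and the competing lighting. The smooth fields of materials form a complete metrizable space $C^\infty(\Sigma;\mathcal M)$. A subset is *residual* if it contains a countable intersection of dense open sets.

*Theorem 3:* Let $L$ be any lighting. If $L$ is not axial, then it is determined for a residual set of fields in $C^\infty(\Sigma;\mathcal M)$. If $L$ is axial, then it is determined for no field of materials.

We first identify what all possible materials together can detect. A *test* is a functional
$$\mathcal T(\nu)=\iint g(t,s)\sin m\psi\;dL(\omega)\,d\nu(\omega'),\tag{9}$$
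where $n\in U$, $m\ge1$, and $g$ is continuous, symmetric, and compactly supported in $(0,1)^2$.

*Lemma 3:* If $L$ is not axial and all tests vanish on $\nu$, then $\nu\in\operatorname{span}\{\sigma,L\}$.

*Proof:* See Appendix D. □

Next we use positivity of light to obtain compactness. Since (3) is homogeneous, competitors may be normalized to lie in the weak-\* compact set $\Pi$ of probability measures. Let $y_1,y_2,\dots$ be a basis of the harmonics of positive degree, scaled so that $|y_i|\le1$. Define
$$\Gamma(L,\nu)=\sum_{i,j}2^{-i-j}\big|L(y_i)\nu(y_j)-L(y_j)\nu(y_i)\big|,\qquad K_\varepsilon(L)=\{\nu\in\Pi:\Gamma(L,\nu)\ge\varepsilon\}.$$
If $L$ is not uniform, then $\Gamma(L,\nu)=0$ exactly when $\nu\in\operatorname{span}\{\sigma,L\}$.

*Lemma 4:* Let a lighting $L^x$ depend weak-\* continuously on a parameter $x$ in a metric space. Consider any family of equations that are continuous in $(x,\nu)$. The set $O_\varepsilon$ of $x$ for which they have no common solution in $K_\varepsilon(L^x)$ is open.

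*Proof:* The pairs $(x,\nu)$ that satisfy the equations and $\Gamma(L^x,\nu)\ge\varepsilon$ form a closed set. Its projection along the compact factor $\Pi$ is closed. □

*Proof of Theorem 3:* The axial case follows from Proposition 2(b), since the measures given there cannot all lie in $\operatorname{span}\{\sigma,L\}$.

Let $L$ be nonaxial. Apply Lemma 4 to (3) for all $n\in U$, with the field as parameter. Every field in $\bigcap_kO_{1/k}$ determines $L$, so it suffices to show that each $O_\varepsilon$ is dense.

*Step 1: Smoothing.* View materials as functions on $S\times S$ for a fixed reference normal. Cut them off near the horizon, and convolve in both directions with a sufficiently narrow nonnegative smooth zonal mollifier. These linear operations preserve $\mathcal M$, are uniformly bounded, and converge strongly to the identity. They therefore approximate any field, with all its spatial derivatives, uniformly on $\Sigma$.

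We may thus start from a field $\kappa$ that is jointly smooth in position and directions. By (5), each derivative of $n\mapsto Q_{n,m}(L,\nu)$ is then locally bounded on $U$, uniformly over $\nu\in\Pi$.

*Step 2: Finitely many tests.* By Lemma 3 and compactness, there are finitely many tests $\mathcal T_i$, with parameters $(n_i,m_i,g_i)$, and a constant $c>0$ such that
$$\max_i|\mathcal T_i(\nu)|\ge c\qquad(\nu\in K_\varepsilon(L)).\tag{10}$$
After moving the $n_i$ slightly and decreasing $c$, we may assume that they are distinct. The function $G_i=2|g_i|+2g_i\cos m_i\psi$ is a material whose coefficient of order $m_i$ is $g_i$.

*Step 3: Inserting the tests.* Fix an integer $r\ge0$. Take disjoint charts in $U$ centered at the $n_i$, and a smooth bump $\chi\ge0$ supported in the open unit disc with $\chi(0)=1$. In the $i$th chart, with coordinate $x$, put
$$\kappa^{(h)}=\kappa+h^{r+1}\chi(x/h)\,G_i,$$
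and leave $\kappa$ unchanged elsewhere. Then $\kappa^{(h)}\to\kappa$ in $C^r$ as $h\downarrow0$.

Suppose that $\nu\in\Pi$ solves (3) for $\kappa^{(h)}$. Let $\Phi_i(\tau)$ be the value of $Q_{n,m_i}(L,\nu)$ for the *unperturbed* field at $x=(\tau,0)$. The equations give
$$\Phi_i(0)=-h^{r+1}\mathcal T_i(\nu),\qquad \Phi_i(jh)=0\quad(1\le j\le r+2).$$
The finite difference of $\Phi_i$ of order $r+2$ is therefore $\pm\Phi_i(0)$. By Step 1 it is at most $Ch^{r+2}$ in absolute value, with $C$ independent of $\nu$. Hence $|\mathcal T_i(\nu)|\le Ch$ for every $i$.

For small $h$, (10) shows that $\nu\notin K_\varepsilon(L)$, so $\kappa^{(h)}\in O_\varepsilon$. Since $r$ was arbitrary, $O_\varepsilon$ is dense. □

### D. Standard Materials

A residual set of fields need not contain a prescribed reflectance model. The next theorem fixes the model and places the genericity on the lighting.

*Theorem 4:* Let $f$ be a regular lobe. There is a residual set $\mathcal L_f$ of strictly positive functions in $C^\infty(S)$ with the following property. Every $L\in\mathcal L_f$ is determined by every object whose BRDF at $p$ is $\rho(p)+w(p)f$, where $\rho\ge0$ and $w>0$ are arbitrary functions.

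The diffuse term drops out of (4), and $w$ only multiplies each equation by a nonzero number. We may therefore take $\kappa^n=tsf$, and by continuity (3) holds for every $n\in S$.

The proof probes a competitor with point sources crossing the horizon. For $\omega\perp n$, define
$$X_m[\mu](n,\omega)=\int_{s>0} s\,f_m(0,s)\sin m\psi\;d\mu(\omega').$$
The integrand, extended by zero, is continuous in $(n,\omega,\omega')$.

*Lemma 5:* Let $\mu$ be a finite signed combination of point masses, with mass $1$ at $\xi$ and none at $-\xi$. If $\nu\in\Pi$ and $Q_{n,m}(\mu,\nu)=0$ for all $n$, then
$$|X_m[\nu](n,\xi)|\le\|X_m[\mu]\|_\infty\qquad(n\perp\xi).$$

*Proof:* See Appendix E. □

*Proof of Theorem 4:* Apply Lemma 4 with the lighting as parameter. Uniform lightings form a closed nowhere dense set, so it again suffices to prove that $O_\varepsilon$ is dense.

Take a strictly positive $L^0\in\mathcal P_d\setminus Z$, where $Z$ is given by Theorem 2 for the material $tsf$. As $d$ varies, such functions are dense. For a signed measure $\mu$, consider the auxiliary system
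$$Q_{n,m}(L^0,\nu)=0\ \ (m\le d),\qquad Q_{n,m}(\mu,\nu)=0\ \ (m>d),\qquad n\in S.\tag{11}$$
We claim that for some $\mu$ it has no solution in $K_\varepsilon(L^0)$.

Choose a dense sequence $\xi_1,\xi_2,\dots$ of pairwise noncollinear directions, and put
$$\mu^N=\sum_{k\le N}\big(\delta_{\xi_k}-\delta_{\xi'_{k,N}}\big).$$
Here $\xi'_{k,N}$ is collinear with none of the $\xi_j$, and is so close to $\xi_k$ that $\|X_m[\mu^N]\|_\infty\le1/N$ for $m\le N$.

If the claim fails, (11) has a solution $\nu^N\in K_\varepsilon(L^0)$ for each $\mu^N$. Let $\nu\in K_\varepsilon(L^0)$ be a subsequential limit. It satisfies the first group of equations in (11). Lemma 5 gives $X_m[\nu](n,\xi_k)=0$ for every $k$, every $n\perp\xi_k$, and every $m>d$. By density, $X_m[\nu]$ vanishes identically for $m>d$.

Thus $\nu$ annihilates all rotations of $s_+f_m(0,s)e^{im\varphi'}$. Since $f_m(0,s)$ has a strict constant sign, this function has a nonzero inner product with the harmonic $(\zeta\cdot\omega')^m$. Lemma 1 gives $\nu_m=0$ for all $m>d$, so $\nu\in\mathcal P_d$. Theorem 2 now gives $\nu\in\operatorname{span}\{\sigma,L^0\}$, contradicting $\nu\in K_\varepsilon(L^0)$. This proves the claim.

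By Lemma 4, the claim remains true when $\mu$ is replaced by a sufficiently fine smooth mollification. Put $L^\tau=L^0+\tau\mu$, which is positive for small $\tau$. Lemma 4 also shows that, for small $\tau$, system (11) with $L^\tau$ in place of $L^0$ has no solution in $K_\varepsilon(L^\tau)$.

Finally, $L^0$ has no azimuthal frequencies above $d$, so
$$Q_{n,m}(L^\tau,\nu)=\tau\,Q_{n,m}(\mu,\nu)\qquad(m>d).$$
For $\tau\ne0$ the modified system is therefore equivalent to (3) for $L^\tau$. Hence $L^\tau\in O_\varepsilon$ for small $\tau\neq0$, and $L^\tau\to L^0$ in $C^\infty(S)$. □

The roughness may also vary over the object.

*Corollary 1:* Fix $F_0\in(0,1]$, $\alpha_0\in(0,1)$, and $L\in\mathcal L_{f^{\alpha_0}}$. For a residual set of continuous maps $\alpha:\Sigma\to(0,1)$, the BRDFs $\rho(p)+w(p)f^{\alpha(p)}$ determine $L$ for all $\rho\ge0$ and $w>0$.

*Proof:* By Lemma 4, only density needs proof. Given a map $\alpha$ and $\eta>0$, consider at each $n\in U$ the equations for all roughness values within $\eta$ of $\alpha(p(n))$. The kernel $tsf^\alpha$ is real-analytic in $\alpha\in(0,1)$, in the supremum norm. These equations therefore imply those for $\alpha_0$, which have no solution in $K_\varepsilon(L)$ by the proof of Theorem 4.

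By compactness, finitely many of them already have none, and we may move their normals to be distinct. Changing $\alpha$ by less than $\eta$ makes it take the required values at these finitely many points. □

### E. Recovering the Materials

One lighting cannot determine a general three-variable BRDF, even if that lighting is known. For radially symmetric BRDFs, however, the materials are recovered and the offset disappears.

*Proposition 3:* Let the object be convex with positive curvature, and let $L$ be real-analytic with $L_1,L_2\ne0$. Suppose that the BRDF at $p(n)$ is $k_n(\omega\cdot R_\pi\omega')$, where $k_n$ is real-analytic on $[-1,1]$ and $\int_{-1}^1xk_n(x)\,dx\ne0$. If a lighting $aL+b\sigma$ and real-analytic profiles $\tilde k_n$ give the same data almost everywhere, then $b=0$, $a>0$, and $\tilde k_n=k_n/a$ almost everywhere.

*Proof:* See Appendix F. □

For example, suppose that each point of such an object carries its own diffuse term and its own nonempty finite positive mixture of spherical Gaussians. Theorem 2 and Proposition 3 then apply to almost every lighting in $\mathcal P_d$. Among lightings in $\mathcal P_d$ and analytic radially symmetric BRDFs, the whole factorization is unique up to one scale. This is the conclusion of [1], obtained here for glossy materials from one illumination.

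## VI. Noisy Case: Algorithm and Error Bound

Let $S_1,\dots,S_{M-1}$ be an orthonormal basis of $\mathcal H_1\oplus\dots\oplus\mathcal H_d$. Let $\boldsymbol x$ be the corresponding coefficient vector of $L$.

**Algorithm 1: SVD-Based Lighting Recovery**

*Inputs:* Normals $n_1,\dots,n_N\in U$, measurements $\tilde Y_i$ of $Y_{n_i}$, and a degree $d$.

*Output:* An estimate $\hat{\boldsymbol x}$ of $\boldsymbol x$, up to a real factor.

1. Compute $\tilde Y_i^m$ for $1\le m\le d$.
2. Form the matrix $\boldsymbol A$ with entries $A_{(i,m),k}=\int\tilde Y_i^mS_k\,d\sigma$.
3. Return a unit eigenvector of $\boldsymbol A^T\boldsymbol A$ for its smallest eigenvalue.

For exact data under the hypotheses of Theorem 2, the output is exact for a suitable set of at most $M-2$ normals. The next bound treats measurement error and harmonic truncation together. Write $\|Y\|^2=\sum_i\|Y_{n_i}\|_2^2$ and $L_{>d}=\sum_{l>d}L_l$.

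*Proposition 4:* Suppose that $L$ and the $\tilde Y_i$ lie in $L^2(S)$, that $\boldsymbol x\ne0$, and that the second smallest eigenvalue of $\boldsymbol A^T\boldsymbol A$ is $\lambda^2$, with $\lambda>0$. Then
$$\sin\angle(\hat{\boldsymbol x},\boldsymbol x)\le\frac1{2\lambda}\left(\|\tilde Y-Y\|+\|Y\|\,\frac{\|L_{>d}\|_2}{\|\boldsymbol x\|}\right).$$

*Proof:* The map $Y\mapsto Y^m$ keeps the azimuthal frequencies $\pm m$, shifts their phase, and halves them. Hence $\sum_m\langle Y^m,u\rangle^2\le\frac14\|Y\|_2^2\|u\|_2^2$. Since $L$ and $\sigma$ solve the exact equations,
$$(\boldsymbol A\boldsymbol x)_{(i,m)}=\big\langle(\tilde Y_i-Y_{n_i})^m,\ L_1+\dots+L_d\big\rangle-\big\langle Y_{n_i}^m,L_{>d}\big\rangle.$$
Thus $2\|\boldsymbol A\boldsymbol x\|\le\|\tilde Y-Y\|\|\boldsymbol x\|+\|Y\|\|L_{>d}\|_2$. Expanding $\boldsymbol x$ in eigenvectors of $\boldsymbol A^T\boldsymbol A$ gives $\|\boldsymbol A\boldsymbol x\|\ge\lambda\|\boldsymbol x\|\sin\angle(\hat{\boldsymbol x},\boldsymbol x)$. □

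## VII. Concluding Remarks

Isotropy and reciprocity turn inverse lighting with unknown, spatially varying reflectance into a linear problem. For generic materials, axial symmetry of the lighting is the only obstruction to uniqueness up to gain and offset. For regular lobes, including GGX, uniqueness holds for generic lighting. In these settings, no change of material can exactly compensate for a change in the angular structure of the light.

The results assume exact normals and all viewing directions at the points used. The residual sets in Theorems 3 and 4 are not explicit, and these theorems give no stability estimate. Proposition 4 depends on a singular value for which we have no a priori lower bound, so approximate ambiguities may remain severe on rough surfaces. We have not tested the algorithm on measured data.

## Appendix A: Proof of Proposition 1

Put $x=\cos\psi$. Jacobi's formula states that
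$$\int_0^\pi F(\cos\psi)\cos m\psi\,d\psi=\frac1{(2m-1)!!}\int_0^\pi F^{(m)}(\cos\psi)\sin^{2m}\psi\,d\psi .$$
It therefore suffices to show that $(-1)^m\partial_x^mf>0$ for $0\le t<1$ and $0<s<1$. With $r=\sqrt{1-t^2}\sqrt{1-s^2}>0$, we have
$$T=\frac{2-t^2-s^2+2rx}{(t+s)^2},\qquad y=\frac{1+ts+rx}{2},\qquad \omega\cdot R_\pi\omega'=ts-rx.$$
The claim for the spherical Gaussian follows immediately.

Both $T$ and $y$ are increasing affine functions of $x$. The derivatives of $1+(1-\alpha^2)/(\alpha^2+T)$ alternate strictly in sign. The function $1-\sqrt y$ is nonnegative with alternating derivatives on $(0,1]$, and the Fresnel factor is positive. Leibniz's rule proves the claim for (1).

For the regularity condition, note that (1) is a smooth function of $t$, $s$, $|\omega+\omega'|$, and the unit half vector. The half vector has gradient $O(1/|\omega+\omega'|)$, and $|\omega+\omega'|\ge t+s$. The spherical Gaussian is smooth everywhere. □

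## Appendix B: Proof of Proposition 2

(a) Fix $n$. Put $\nu=L+\varepsilon\sigma$, $I=\int s_+\,d\nu$, and $r(t)=\int\kappa\,d\sigma(\omega')$. Define
$$\kappa'=\kappa-\frac\varepsilon I\big(r(t)s+t\,r(s)\big)+\frac{\varepsilon\,ts}{I^2}\int r(n\cdot\omega'')\,d\nu(\omega'').$$
Direct integration gives $\int\kappa'\,d\nu=Y_n$. Since $0\le r(t)\le Ct$, $\kappa\ge c\,ts$, and $I$ is bounded below, we have $\kappa'\ge0$ for small $\varepsilon$, uniformly in $n$.

(b) For almost every $n$, we have $t_0=|n\cdot\xi|\in(0,1)$. Exactly one of $\pm\xi$ lies above the horizon. Let $c$ be its mass, and measure azimuths from it.

An axial measure is invariant under reflection in any plane containing its axis. Hence $y(t,\psi)=Y_n(\omega)/c$ is even in $\psi$. Choose a continuous $\chi$ compactly supported in $(0,1)$ with $\chi(t_0)=1$. Then
$$\kappa'=\max\big\{0,\ y(t,\psi)\chi(s)+\chi(t)y(s,\psi)-\chi(t)\chi(s)y(t_0,\psi)\big\}$$
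is a material with $\kappa'(t,t_0,\psi)=y(t,\psi)$, as required. □

## Appendix C: Proof of Lemma 2

Both expressions are independent of the frame and real-analytic in $n$, so they vanish on all of $S$. We use the classical representation of harmonics by binary forms. Put
$$\zeta(z)=\big(1-z^2,\ i(1+z^2),\ 2z\big),\qquad \hat u(z)=u(\zeta(z)).$$
The map $u\mapsto\hat u$ is injective on complex harmonics of a given degree. Indeed, a polynomial vanishing on the null cone is divisible by $x_1^2+x_2^2+x_3^2$, and no nonzero harmonic polynomial is.

Up to a complex factor, which does not affect the conditions, $\zeta(z)$ is the vector $e_1+ie_2$ for the normal given by
$$2n=\zeta'(z)-\frac{2\bar z}{1+|z|^2}\,\zeta(z).\tag{12}$$
To verify this, observe that the right side is orthogonal to $\zeta(z)$ and its conjugate, has square $4$, and equals $(0,0,2)$ at $z=0$.

(a) The rational function $\hat u/\hat v$ is real-valued, so it is a real constant.

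(b) Define
$$G(z,w)=\frac{\hat u'(z)+w\big(z\hat u'(z)-(2e+2)\hat u(z)\big)}{\hat v(z)} .$$
By (12) and Euler's identity,
$$\frac{G(z,\bar z)}{1+|z|^2}=\frac{2\,\partial_nu(\zeta)}{v(\zeta)},\tag{13}$$
and this is real. Hence $G(z,w)=\overline{G(\bar w,\bar z)}$ as rational functions. Since $G$ is affine in $w$, it is also affine in $z$. Therefore
$$G=a+bz+\bar bw+czw,\qquad a,c\in\mathbb R.$$

The real quantity (13) changes sign under $(n,\zeta)\mapsto(-n,\bar\zeta)$. It extends continuously to $S$, with values $a$ and $c$ at the antipodal points $z=0$ and $z=\infty$. Thus $c=-a$.

Put $q=bz^2+2az-\bar b$. Comparing coefficients of $w$ gives
$$2\hat u'=q'\hat v,\qquad (2e+2)\hat u=q\hat v.$$
If $u\ne0$, then $q\ne0$. Differentiating the second identity and using the first yields $q\hat v'=e\,q'\hat v$, so $\hat v$ is a constant multiple of $q^e$. Consequently $v$ determines $q$, and hence $u$, up to a scalar. □

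## Appendix D: Proof of Lemma 3

By continuity, the tests vanish for all $n\in S$. Cutoffs and Fejér sums then give
$$\iint J(t,s,\psi)\,dL\,d\nu=0\tag{14}$$
for every continuous $J$ that is symmetric in $(t,s)$, odd in $\psi$, and zero outside $0<t,s<1$.

### A. Removing the Horizon

For a pair $\omega,\omega'$ at angle $\gamma\in(0,\pi)$, let $(x_1,x_2,x_3)$ be the coordinates of $n$ in the orthonormal frame directed along $\omega+\omega'$, $\omega'-\omega$, and $\omega\times\omega'$. Then
$$t=x_1\cos\tfrac\gamma2-x_2\sin\tfrac\gamma2,\qquad s=x_1\cos\tfrac\gamma2+x_2\sin\tfrac\gamma2,\qquad \det(n,\omega,\omega')=x_3\sin\gamma .$$
Let $H(x_1,x_2,\gamma)$ be continuous, even in $x_2$, and zero for $\gamma$ outside a compact subset of $(0,\pi)$. Put
$$I_H(n)=\iint x_3H(x_1,x_2,\gamma)\,dL\,d\nu.$$
If $H$ is supported where $t,s>0$, then $I_H=0$ by (14). We show that this support condition is unnecessary.

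Choose a continuous $\chi(x_1,x_2)\ge0$, even in $x_2$, with $\chi(1,0)>0$. Take its support so close to $(1,0)$ that $t,s>0$ there for all $\gamma$ in the support of $H$.

Fix $l\ge1$, and let $\mathcal V$ be the space of polynomials in $(x_1,x_2)$ of degree less than $l$ that are even in $x_2$. The form $\int_Sx_3^2\chi PP'\,d\sigma$ is positive definite on $\mathcal V$. There is therefore a unique $P_\gamma\in\mathcal V$, continuous in $\gamma$, such that
$$\int_Sx_3^2\,(H-\chi P_\gamma)\,P'\,d\sigma=0\qquad(P'\in\mathcal V).$$
It is zero whenever $H(\cdot,\cdot,\gamma)$ is zero.

On $S$, every polynomial of degree at most $l$ has the form $P^0(x_1,x_2)+x_3P^1(x_1,x_2)$ with $\deg P^1<l$. By parity and the choice of $P_\gamma$, it is orthogonal to $x_3(H-\chi P_\gamma)$. Since $\mathcal P_l$ is rotation invariant, Fubini's theorem shows that $I_H-I_{\chi P}$ is orthogonal to $\mathcal P_l$. But $I_{\chi P}=0$ and $l$ is arbitrary, so $I_H=0$.

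Removing the cutoff in $\gamma$ by dominated convergence, we obtain, for every polynomial $k$ and every $n$,
$$\iint\det(n,\omega,\omega')\,k'(t)\,k'(s)\,dL\,d\nu=0,\tag{15}$$
where the integration is now over all of $S\times S$.

Write $\{u,v\}(n)=\det(n,\nabla u,\nabla v)$ and $(k*L)(n)=\int k(n\cdot\omega)\,dL(\omega)$. Equation (15) says that $\{k*L,k*\nu\}=0$. Choose $k$ so that convolution projects onto one degree, and then onto two degrees. This gives
$$\{L_l,\nu_l\}=0,\qquad \{L_l,\nu_j\}+\{L_j,\nu_l\}=0\qquad(l,j\ge1).\tag{16}$$

### B. Harmonics With Vanishing Bracket

Suppose that $0\ne u\in\mathcal H_l$ and $0\ne v\in\mathcal H_j$, with $l,j\ge1$ and $\{u,v\}=0$. We claim that $u,v$ are proportional if $l=j$, and axial about a common axis if $l\ne j$. The argument is the classical one for isoparametric functions.

Near a regular point of $u$, write $v=h(u)$ with $h$ analytic. The eigenvalue equations give
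$$h''(u)|\nabla u|^2=l(l+1)\,u\,h'(u)-j(j+1)\,h(u).$$
If $h''\equiv0$, analyticity and the zero means make $v$ proportional to $u$ on $S$, so $l=j$.

Otherwise $|\nabla u|$ is a function of $u$ on some open set. There $r=\int du/|\nabla u|$ satisfies $|\nabla r|=1$, and $\Delta r$ is a function of $r$. The level curves are thus parallel curves of constant geodesic curvature, that is, arcs of concentric circles. By analyticity, $u$ and $v$ are axial about their center. Axial harmonics of the same degree and axis are proportional, which completes the claim.

### C. Conclusion

Since $L$ is not axial, $L_l\ne0$ for some $l\ge1$. By (16) and the claim, $\nu_l=aL_l$. The measure $\mu=\nu-aL$ satisfies (16) in place of $\nu$, and $\mu_l=0$.

Suppose that $\mu_j\ne0$ for some $j\ge1$. Then $j\ne l$ and $\{L_l,\mu_j\}=0$, so $L_l$ and $\mu_j$ share an axis $\xi$. A nonconstant harmonic has at most one axis. Take any $k\ge1$ with $L_k\ne0$. The claim gives $\mu_k=c_kL_k$, and there are two cases.

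- If $c_k=0$, then $k\ne j$, and (16) gives $\{L_k,\mu_j\}=0$.
- If $c_k\ne0$, then $k\ne l$, and (16) gives $\{L_l,L_k\}=0$.

In both cases $L_k$ is axial about $\xi$. Hence $L$ is axial, a contradiction. All components of $\mu$ of positive degree therefore vanish, and $\nu=aL+b\sigma$. □

## Appendix E: Proof of Lemma 5

The kernel of $Q_{n,m}$ is $q(n)=t_+s_+f_m(t,s)\sin m\psi$. By (5), applied to $f$, the factor $f_m\sin m\psi$ is bounded and $C^1$ in $n$ where $t,s>0$, with gradient $O(1/(t+s))$. Hence $q$ is Lipschitz in $n$, uniformly in $(\omega,\omega')$.

As $\pm n$ ranges over the directions perpendicular to $\xi$, the sets $(S\cap n^\perp)\setminus\{\pm\xi\}$ are disjoint. All but countably many are therefore null for $|\mu|+\nu$. Fix such an $n$, and put $n_h=n\cos h+\xi\sin h$.

The quotient $\big(q(n_h)+q(n_{-h})-2q(n)\big)/h$ is uniformly bounded. As $h\downarrow0$, it tends to
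$$\begin{cases}|\xi\cdot\omega|\;s\,f_m(0,s)\sin m\psi,&t=0<s,\\ |\xi\cdot\omega'|\;t\,f_m(0,t)\sin m\psi,&s=0<t,\\ 0,&\text{otherwise.}\end{cases}$$
In the last case, either $q$ is differentiable at $n$, or $t=s=0$ and $q(n_{\pm h})=O(h^2)$.

The integral of the quotient against $\mu\otimes\nu$ is zero. Dominated convergence gives
$$X_m[\nu](n,\xi)=\nu(\{\xi\})\,X_m[\mu](n,\xi)+\nu(\{-\xi\})\,X_m[\mu](n,-\xi).$$
Since $\nu$ is a probability measure, the bound follows. It extends to the remaining $n\perp\xi$ by continuity. □

## Appendix F: Proof of Proposition 3

We first show that, for almost every $n$ and every $l\ge1$, the harmonic $(t_+L)_l$ is not axial about $n$. Choose $m\in\{1,2\}$ so that $j=l-m$ is even and nonnegative. Let $P_l$ be the Legendre polynomial, and put
$$W=t_+P_l^{(m)}(t)\,(\zeta\cdot\omega)^m.$$
Then $\int W\,dL$ is a coefficient of $(t_+L)_l$ of nonzero azimuthal order.

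By Rodrigues' formula, the inner product of $W$ with $(\zeta\cdot\omega)^m$ is a nonzero multiple of $\int_0^1t\,g^{(j)}(t)\,dt$, where $g=(1-t^2)^l$. This integral is positive if $j=0$, and equals $g^{(j-2)}(0)\ne0$ otherwise. Since $L_m\ne0$, Lemma 1 shows that $\int W\,dL$ is not identically zero as a function of the frame. It is real-analytic, so it is nonzero almost everywhere.

Let $\lambda_l$ and $\tilde\lambda_l$ be the Funk–Hecke multipliers of $k_n$ and $\tilde k_n$. The two outgoing radiances extend real-analytically to $S$ and agree on a hemisphere, so they agree everywhere. Hence
$$\lambda_l\,(t_+L)_l=\tilde\lambda_l\big(a\,(t_+L)_l+b\,(t_+)_l\big)\qquad(l\ge0).$$
The harmonic $(t_+)_l$ is axial about $n$. For $l\ge1$ and almost every $n$, it follows that $\lambda_l=a\tilde\lambda_l$ and $b\tilde\lambda_l(t_+)_l=0$.

Both $\lambda_1$ and $(t_+)_1$ are nonzero, so $b=0$. Then $a>0$, because $aL$ is a lighting. Finally $(t_+L)_0>0$, which gives $\lambda_0=a\tilde\lambda_0$. Therefore $k_n=a\tilde k_n$. □

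## References

[1] H. Q. Nguyen and M. N. Do, "Inverse rendering of Lambertian surfaces using subspace methods," *IEEE Trans. Image Process.*, 2014, doi:10.1109/TIP.2014.2366297.

[2] R. Ramamoorthi and P. Hanrahan, "A signal-processing framework for inverse rendering," in *Proc. SIGGRAPH*, 2001, pp. 117–128.

[3] D. Mahajan, R. Ramamoorthi, and B. Curless, "A theory of frequency domain invariants: Spherical harmonic identities for BRDF/lighting transfer and image consistency," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 30, no. 2, 2008.

[4] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," arXiv:1512.07293, 2015.

[5] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," arXiv:1611.04196, 2016.

[6] T. E. Zickler, P. N. Belhumeur, and D. J. Kriegman, "Helmholtz stereopsis: Exploiting reciprocity for surface reconstruction," *Int. J. Comput. Vis.*, vol. 49, pp. 215–227, 2002.

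[7] N. G. Alldrin and D. J. Kriegman, "Toward reconstructing surfaces with arbitrary isotropic reflectance: A stratified photometric stereo approach," in *Proc. ICCV*, 2007.

[8] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, 1995.

[9] F. Romeiro and T. Zickler, "Blind reflectometry," in *Proc. ECCV*, 2010.

[10] J. Munkberg *et al.*, "Extracting triangular 3D models, materials, and lighting from images," in *Proc. CVPR*, 2022.

[11] D. Verbin, B. Mildenhall, P. Hedman, J. T. Barron, T. Zickler, and P. P. Srinivasan, "Eclipse: Disambiguating illumination and materials using unintended shadows," arXiv:2305.16321, 2023.

[12] G. Lin and M. Zwicker, "Rotated lights for consistent and efficient 2D Gaussians inverse rendering," arXiv:2602.08724, 2026.

[13] R. Yunus, B. Ummenhofer, J. E. Lenssen, and E. Ilg, "Dynamic inverse rendering for enhanced material-lighting decomposition," arXiv:2607.09329, 2026.

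[14] B. Walter, S. R. Marschner, H. Li, and K. E. Torrance, "Microfacet models for refraction through rough surfaces," in *Proc. Eurographics Symp. Rendering*, 2007.

[15] C. Schlick, "An inexpensive BRDF model for physically-based rendering," *Comput. Graph. Forum*, vol. 13, no. 3, 1994.
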